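\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{On the Exact Monotonicity Range of Multiplicative Algorithms for Bayesian D-optimal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every prior and dimension, we determine the largest shift, as a function of the smallest partial derivative of the criterion, for which the multiplicative algorithm for Bayesian D-optimal designs is monotonic. It exceeds the bound of Yu (2010c) by a factor of up to two. We also prove convergence of the whole sequence of designs, and characterize the updating functions that are monotonic for all priors. This leads to a closed-form monotonic algorithm whose worst-case error, for finitely supported priors, is asymptotically at most half of that attainable with any choice of shifts.
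\end{abstract}

\section{Introduction}
The multiplicative algorithm of Silvey, Titterington and Torsney (1978) computes a D-optimal design by repeatedly rescaling each weight $w_i$ in proportion to the partial derivative $d_i$ of the criterion. To lengthen the steps, one may replace $d_i$ by $d_i-\alpha$. Titterington (1978) proposed $\alpha=1$ for linear models with an intercept, and Yu (2010a, 2010b) proved that this choice is monotonic. Dette, Pepelyshev and Zhigljavsky (2008) proved monotonicity for $\alpha\leq \frac12\min_i d_i$ and conjectured the same for the Bayesian criterion. Their conjecture is the main theorem of Yu (2010c), which is our starting point.

Later work includes a simpler approach to monotonicity for general criteria (Zhao 2025), and error bounds of order $(\log n)/t$ after $t$ steps on $n$ design points (Cohen, Cousins, Lee and Yang 2019; Zhao 2022; Chu and Li 2026). These results concern algorithms without a shift. For the closely related EM algorithm, Yu (2012) constructs monotonic overrelaxed updates, and Salakhutdinov and Roweis (2003) enforce monotonicity by rejecting unsuccessful steps. Iusem (1991) proves local convergence when the EM multipliers are raised to a power larger than one. To our knowledge the exact range of monotonic shifts has not been determined, even for local D-optimality.

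We determine this range. It depends on the prior only through its smallest atom, and it is larger than that of Yu (2010c) at every design that is not already optimal. We also show that shifting has an inherent limitation: one nearly uninformative design point cancels its benefit. We therefore characterize the monotonic updating functions in general, and derive an algorithm that does not have this defect.

The proof of Yu (2010c) rests on a minorizing function that does not see the atoms of the prior. We instead write the increment of the criterion exactly, as the expectation of a function of a random eigenvalue. That function is convex on only part of its domain. We handle it by a reduction to two-point distributions, in the manner of the half convex function theorem of Cirtoaje and Baiesu (2011). The use of the Kullback--Leibler divergence from an optimum in the convergence proofs goes back to Csisz\'ar and Tusn\'ady (1984). Limiting an overrelaxation exponent through a coordinatewise inequality is an idea used for Sinkhorn's algorithm by Thibault, Chizat, Dossal and Papadakis (2021).

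Section~2 contains the results and some values of the new bound. Monotonicity is proved in Section~3, and convergence in Section~4.

\section{Theoretical Results and Illustration}
Let $\pi$ be a prior distribution for $\theta\in\mathbb{R}^m$, and let $A_1(\theta),\ldots,A_n(\theta)$ be the nonnegative definite $m\times m$ information matrices of the design points. Write $\Omega=\{w:\ w_i>0,\ \sum_i w_i=1\}$. The aim is to maximize
$$\phi(w)=\int\log\det M(w,\theta)\,{\rm d}\pi(\theta),\qquad M(w,\theta)=\sum_{i=1}^n w_iA_i(\theta),$$
over the closure $\bar\Omega$. We call $(A_1,\ldots,A_n)$ a {\it problem} if $\phi$ is finite at one point of $\Omega$, hence on all of $\Omega$, and no $A_i$ vanishes almost surely. (Points carrying no information can be removed.) Put
$$d_i(w)=\int {\rm tr}\left(M^{-1}(w,\theta)A_i(\theta)\right){\rm d}\pi(\theta),\qquad r_i(w)=\frac{d_i(w)}{m},$$
and let $\rho(w)=\min_i r_i(w)$ and $R(w)=\max_i r_i(w)$. Since $\sum_i w_ir_i(w)=1$, we have $0<\rho(w)\leq 1\leq R(w)$.

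By Fatou's lemma $\phi$ is upper semicontinuous, so it has a maximizer. The equivalence theorem (Whittle 1973) states that a design $w^*$ with $\phi(w^*)$ finite is a maximizer if and only if $r_i(w^*)\leq 1$ for all $i$. In that case $r_i(w^*)=1$ whenever $w_i^*>0$.

\medskip
\noindent{\bf Algorithm~I}
\begin{description}
\item Choose $w^{(0)}\in\Omega$.
\item Given $w=w^{(t)}$, choose a shift $\alpha=ma$, where $a=a^{(t)}<1$, and let $w^{(t+1)}=w^+$, where
\begin{equation}\label{alg1}
w_i^+=w_i\,\frac{d_i(w)-\alpha}{m-\alpha}=w_i\,\frac{r_i(w)-a}{1-a},\qquad i=1,\ldots,n.
\end{equation}
\end{description}

The new weights are nonnegative exactly when $a\leq\rho(w)$, whereas Yu (2010c) proves monotonicity for $a\leq\rho(w)/2$. If $\rho(w)=1$, then $w$ is optimal and $w^+=w$.

To describe the exact bound, define
$$p=\frac1m\inf\{\pi(B):\ \pi(B)>0\}.$$
Thus $p=1/m$ for local D-optimality, and $p=0$ if and only if $\pi$ has infinite support. We exclude the trivial case of a point mass with $m=1$, so that $0\leq p\leq 1/2$. For $p<\rho<1$ let
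$$G(z)=\log(1-z)+\frac{1-p}{p}\log\left(1+\frac{pz}{\rho-p}\right),\qquad 0\leq z<1,$$
where the second term is read as $z/\rho$ if $p=0$. This function is strictly concave, with $G(0)=0$, $G'(0)>0$ and $G(1-)=-\infty$. It therefore has a unique root $z_p(\rho)\in(0,1)$. Set
$$a_p(\rho)=\begin{cases}\rho, & 0<\rho\leq p,\\ 1-(1-\rho)/z_p(\rho), & p<\rho<1,\\ 1/2,&\rho=1.\end{cases}$$

\begin{theorem}\label{thm1}
Fix $m$, $\pi$ and $\rho\in(0,1)$.

(i) If $a\leq a_p(\rho)$, then for every problem and every $w\in\Omega$ with $\rho(w)=\rho$, the update (\ref{alg1}) satisfies $\phi(w^+)\geq\phi(w)$. The inequality is strict if $a<a_p(\rho)$.

(ii) If $a_p(\rho)<a\leq\rho$, then there exist a problem, with all $A_i(\theta)$ of rank at most one, and a design $w\in\Omega$ with $\rho(w)=\rho$, such that $\phi(w^+)<\phi(w)$.

(iii) We have
$$\frac\rho2<\frac{\rho}{1+\rho}<a_0(\rho)\leq a_p(\rho),\qquad \min\{\rho,p\}\leq a_p(\rho)\leq\min\{\rho,1/2\}.$$
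\end{theorem}

Table~1 compares the bounds. The function $a_0$ is valid for all priors, and $a_0(\rho)/\rho\to1$ as $\rho\to0$. For local D-optimality, Theorem~\ref{thm1} always allows $\alpha=\min\{1,\min_i d_i\}$. Since an intercept forces $d_i\geq1$, the monotonicity of Titterington's algorithm is also a special case.

\begin{table}[ht]
\caption{Upper bounds on $a=\alpha/m$ as functions of $\rho=\min_i d_i/m$.}
\begin{center}
\begin{tabular}{l|rrrrr}
\hline
$\rho$ & 0.10 & 0.25 & 0.50 & 0.75 & 0.90\\
\hline
$\rho/2$ (Yu 2010c) & 0.050 & 0.125 & 0.250 & 0.375 & 0.450\\
$a_0$ (any prior) & 0.100 & 0.235 & 0.372 & 0.450 & 0.482\\
$a_{1/3}$ (local, $m=3$) & 0.100 & 0.250 & 0.423 & 0.473 & 0.491\\
$a_{1/2}$ (local, $m=2$) & 0.100 & 0.250 & 0.500 & 0.500 & 0.500\\
\hline
\end{tabular}
\end{center}
\end{table}

For shifts that are a fixed fraction of his bound, Yu (2010c) states that all limit points are optimal. We obtain a stronger conclusion on a larger range. Given a maximizer $w^*$, write $\rho_t=\rho(w^{(t)})$, $R_t=R(w^{(t)})$, and
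$$\delta_t=\frac{\phi(w^*)-\phi(w^{(t)})}{m},\qquad K_t=\sum_{i=1}^n w_i^*\log\frac{w_i^*}{w_i^{(t)}}.$$
If $w^{(0)}$ is uniform, then $K_0\leq\log n$.

\begin{theorem}\label{thm2}
In Algorithm~I, assume that either

(a) $0\leq a^{(t)}\leq a_0(\rho_t)$ for all $t$, or

(b) $0\leq a^{(t)}\leq c\,a_p(\rho_t)$ for all $t$, with a constant $c<1$.

\noindent Then $w^{(t)}$ converges to a maximizer of $\phi$, $\delta_t=o(1/t)$, and $R_t\to1$. Under (a), $K_t$ is nonincreasing for every maximizer $w^*$. If $0\leq a^{(t)}\leq c\,a_0(\rho_t)$ for all $t$, with $c<1$, then $\delta_t\leq K_0/\{(1-c)(t+1)\}$.
\end{theorem}

The maximizer need not be unique, and it may lie on the boundary. Because $R_t\to1$, the usual stopping rule $\max_i d_i\leq m+\epsilon$ is eventually met.

When $\rho(w)$ is small, no admissible shift lengthens the step appreciably. This suggests looking at general updates
\begin{equation}\label{gen}
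w_i^+=\frac{w_iu_i}{Z},\qquad Z=\sum_{j=1}^n w_ju_j,\qquad u_i>0.
\end{equation}

\begin{theorem}\label{thm3}
The update (\ref{gen}) of $w\in\Omega$ satisfies $\phi(w^+)\geq\phi(w)$ whenever
\begin{equation}\label{cond}
r_i(w)\log u_i\geq u_i-1,\qquad i=1,\ldots,n.
\end{equation}
Moreover, let $\pi$ have infinite support, and let $f:(0,\infty)\to(0,\infty)$ be continuous at $1$ with $f(1)=1$. Then the rule $u_i=f(r_i(w))$ is monotonic for all problems and all $w\in\Omega$ if and only if $x\log f(x)\geq f(x)-1$ for all $x>0$.
\end{theorem}

Condition (\ref{cond}) is conveniently checked with the classical bounds on the logarithmic mean,
\begin{equation}\label{logmean}
\sqrt u\leq\frac{u-1}{\log u}\leq\frac{1+u}{2},\qquad u>0,\ u\neq1.
\end{equation}
For example, one may take $f(x)=2x-1$ for $x\geq1$ and $f(x)=x^2$ for $x<1$. This applies the full shift $\alpha=m/2$ to all points with $d_i\geq m$, however small $\min_i d_i$ may be. On the other hand, no fixed power $f(x)=x^\lambda$ with $\lambda>1$ qualifies. A power that adapts to $\max_i d_i$ does satisfy (\ref{cond}), and it admits a global error bound.

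\medskip
\noindent{\bf Algorithm~II}
\begin{description}
\item Choose $w^{(0)}\in\Omega$ and $c\in[0,1)$.
\item Given $w^{(t)}$, let
$$w_i^{(t+1)}\propto w_i^{(t)}\,d_i\left(w^{(t)}\right)^{\lambda_t},\qquad \lambda_t=1+c\left(\frac{m}{\max_j d_j(w^{(t)})}\right)^2.$$
\end{description}

\begin{theorem}\label{thm4}
Algorithm~II increases $\phi$ strictly at every nonoptimal iterate. The sequence $w^{(t)}$ converges to a maximizer, $\delta_t=o(1/t)$, and $\lambda_t\to1+c$. With $L=K_0-\log(1-c)$, we have
\begin{equation}\label{rate}
\delta_t\leq\frac{L}{\lambda_0+\cdots+\lambda_{t-1}},\qquad t\geq1.
\end{equation}
If $p>0$, then $\lambda_0+\cdots+\lambda_{t-1}\geq(1+c)t-\sqrt{8tL/p}$.
\end{theorem}

For $c=0$, (\ref{rate}) is the familiar bound $K_0/t$ for the unshifted algorithm. The next result shows that the gain for $c$ near one is a gain in the worst-case error itself.

\begin{theorem}\label{thm5}
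Fix $m$ and a finitely supported prior. For an algorithm started at the uniform design, let $W(n,t)$ be the supremum of $\delta_t$ over all problems with $n$ design points. Let $n\to\infty$ and $t/\log n\to\infty$.

(i) For Algorithm~II with $c=1-1/\log n$, we have $W(n,t)=(\frac12+o(1))(\log n)/t$.

(ii) For any algorithm of the form (\ref{gen}) that satisfies (\ref{cond}) at each step, $W(n,t)\geq(\frac12-o(1))(\log n)/t$.

(iii) For Algorithm~I with any shifts that keep the weights positive, $W(n,t)\geq(1-o(1))(\log n)/t$.
\end{theorem}

\section{Monotonicity of the Algorithms}
We now prove Theorems~\ref{thm1} and~\ref{thm3}. Fix $w\in\Omega$, and abbreviate $r_i=r_i(w)$ and $M=M(w,\theta)$. A {\it random eigenvalue} of a symmetric matrix $N(\theta)$ is obtained by drawing $\theta$ from $\pi$ and then choosing uniformly among the $m$ eigenvalues, counted with multiplicity. If $p>0$, it takes finitely many values, each with probability at least $p$.

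\begin{lemma}\label{lem1}
Let $u_1,\ldots,u_n>0$, and let $U$ be a random eigenvalue of $M^{-1/2}(\sum_i w_iu_iA_i)M^{-1/2}$. Then $\min_i u_i\leq U\leq\max_i u_i$, and
$$E\,g(U)\leq\sum_{i=1}^n w_ir_i\,g(u_i)$$
for every convex function $g$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
The matrices $C_i=w_iM^{-1/2}A_iM^{-1/2}$ are nonnegative definite and sum to $I_m$. Let $v_1,\ldots,v_m$ be orthonormal eigenvectors of $\sum_i u_iC_i$. The eigenvalues $\mu_k=\sum_i u_i\,v_k^\top C_iv_k$ are convex combinations of the $u_i$. Hence $\sum_k g(\mu_k)\leq\sum_i g(u_i)\,{\rm tr}\,C_i$. Integrate, using $\int{\rm tr}\,C_i\,{\rm d}\pi=mw_ir_i$.
\end{proof}

Taking $g=-\log$, we recover the minorization of Yu (2010c): the update (\ref{gen}) satisfies
\begin{equation}\label{minor}
\frac{\phi(w^+)-\phi(w)}{m}=E\log U-\log Z\geq\sum_{i=1}^n w_ir_i\log u_i-\log Z.
\end{equation}
For Theorem~\ref{thm1} we shall take $g(x)=1/x$ instead.

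Let $0\leq a<1$ and $\lambda=1/(1-a)$, so that (\ref{alg1}) multiplies $w_i$ by $1+\lambda(r_i-1)$. For $y>0$ with $ay<1$, define
$$h(y)=\log\frac{1/y-a}{1-a},\qquad\mbox{so that}\qquad h'(y)=-\frac1{y(1-ay)}.$$
Then $h$ is decreasing, $h(1)=0$ and $h'(1)=-\lambda$. If $a\leq1/2$, then $h$ is convex on $(0,1]$. Put $\bar y=(1-py)/(1-p)$, and define
$$T_0(y)=h(y)+\lambda(y-1),\qquad T_p(y)=h(y)+\frac{1-p}{p}\,h(\bar y)\quad(p>0,\ 1\leq y<1/p).$$
In both cases $T_p(1)=0$ and $T_p'(y)=h'(y)-h'(\bar y)$. Since $y-\bar y=(y-1)/(1-p)$, it follows that
\begin{equation}\label{sign}
T_p'(y)\ \mbox{ has the sign of }\ (y-1)\{1-a(y+\bar y)\}.
\end{equation}
Because $p\leq1/2$, the sum $y+\bar y$ is nondecreasing in $y$. It equals $2$ at $y=1$ and, if $p>0$, it equals $1/p$ at $y=1/p$.

If $p<\rho<1$ and $0\leq a<\rho$, substitution gives $T_p(1/\rho)=G(\lambda(1-\rho))$. For these values, therefore,
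\begin{equation}\label{root}
T_p(1/\rho)\ \mbox{ has the sign of }\ a_p(\rho)-a.
\end{equation}

\begin{lemma}\label{lem2}
Let $0\leq p\leq1/2$ and $0<\rho<1$.

(i) The inequalities of Theorem~\ref{thm1}(iii) hold.

(ii) If $0\leq a\leq a_p(\rho)$, $1\leq y\leq1/\rho$ and $py<1$, then $ay<1$ and $T_p(y)\geq0$.

(iii) The inequality
\begin{equation}\label{tangent}
\log\{1+\lambda(x-1)\}\geq\lambda(1-1/x)
\end{equation}
holds if $0\leq a\leq a_0(\rho)$ and $x\geq\rho$. It also holds if $0\leq a\leq1/2$ and $x>a/(1-a)$.
\end{lemma}

\begin{proof}
(i) For $a=\rho/(1+\rho)$, (\ref{sign}) shows that $T_0$ increases strictly on $[1,1/\rho]$. Thus $a_0(\rho)>\rho/(1+\rho)$ by (\ref{root}). The bound $a_p(\rho)\leq\rho$ follows from the definition. If $\rho>1/2$ and $a=1/2$, then $T_p$ is nonincreasing on $[1,1/\rho]$, which gives $a_p(\rho)\leq1/2$.

The two remaining lower bounds on $a_p(\rho)$ are immediate if $\rho\leq p$, so let $\rho>p$. For $a=p$, the function $T_p$ is nondecreasing on $[1,1/\rho]$, which gives $a_p(\rho)\geq p$. For $a=a_0(\rho)\leq 1/2$, convexity yields $h(\bar y)\geq\lambda(1-\bar y)$ at $y=1/\rho$. Hence $T_p(1/\rho)\geq T_0(1/\rho)=0$, and $a_p(\rho)\geq a_0(\rho)$.

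(ii) If $\rho\leq p$, then $a\leq p$. Thus $ay<1$, and $T_p$ is nondecreasing on $[1,1/p)$ by (\ref{sign}). If $\rho>p$, then $a<\rho$, and again $ay<1$. By (\ref{sign}), $T_p'$ cannot change from negative to positive on $[1,1/\rho]$. The minimum of $T_p$ on this interval is therefore attained at an endpoint, and it is nonnegative by (\ref{root}).

(iii) Inequality (\ref{tangent}) says that $T_0(1/x)\geq0$. For $a\leq1/2$, (\ref{sign}) shows that $T_0$ decreases on $(0,1]$ and then increases as long as $a(y+1)<1$. This proves the second assertion, and the first when $x\geq1$. For $\rho\leq x<1$, use (ii) with $p=0$.
\end{proof}

The next lemma is the reduction to two-point distributions mentioned in Section~1.

\begin{lemma}\label{lem3}
Let $0<\rho<1$ and $0\leq a\leq a_p(\rho)$. Let $Y$ be a random variable with $0<Y\leq1/\rho$ and $EY\leq1$. If $p>0$, assume that $Y$ takes finitely many values, each with probability at least $p$. Then $aY<1$ and $E\,h(Y)\geq0$.
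\end{lemma}

\begin{proof}
If $p=0$, then $a<\rho$, and (\ref{tangent}) gives $h(Y)\geq\lambda(1-Y)$, which suffices. Let $p>0$. If $Y\leq1$ always, then $h(Y)\geq0$. Otherwise $y_0=E(Y\mid Y\leq1)$ lies in $(0,1)$. Put $\sigma=h(y_0)/(1-y_0)>0$. Since $h$ is convex on $(0,1]$,
\begin{equation}\label{low}
E\{h(Y)\mid Y\leq1\}\geq h(y_0)=\sigma\,E(1-Y\mid Y\leq1).
\end{equation}

Now let $y>1$ be a value of $Y$. Replacing $Y$ by $y_0$ on $\{Y\leq1\}$ preserves the mean and produces a variable that is at least $y_0$. Hence $py+(1-p)y_0\leq1$, so that $py<1$ and $y_0\leq\bar y<1$. Convexity gives $h(\bar y)\leq\sigma(1-\bar y)$. By Lemma~\ref{lem2}(ii), we have $ay<1$ and
$$h(y)\geq-\frac{1-p}{p}\,h(\bar y)\geq-\frac{1-p}{p}\,\sigma(1-\bar y)=\sigma(1-y).$$
Together with (\ref{low}), this yields $E\,h(Y)\geq\sigma(1-EY)\geq0$.
\end{proof}

Both converse statements use the following example.

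\begin{lemma}\label{lem4}
Suppose $\pi(B)=mq$ with $0<q<1$, and let $x>q$. There is a problem, with all $A_i(\theta)$ of rank at most one, for which $\phi(v)=m\sum_i q_i\log v_i$, where $q_1=q$ and $\sum_i q_i=1$. For this problem there is a design $w\in\Omega$ with
$$w_1=q/x,\qquad r_1(w)=x,\qquad r_i(w)=s\equiv\frac{(1-q)x}{x-q}\quad(i\geq2).$$
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_m$ be the coordinate vectors. Take $A_1=1_B(\theta)e_1e_1^\top$ and $A_i=e_ie_i^\top$ for $2\leq i\leq m$. If $\pi(B)<1$, add $A_{m+1}=\{1-1_B(\theta)\}e_1e_1^\top$. Then $\phi$ has the stated form with all $q_i>0$, and $r_i(w)=q_i/w_i$. The weights $w_1=q/x$ and $w_i=q_i/s$, $i\geq2$, sum to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Part (iii) was proved in Lemma~\ref{lem2}. For (i), let $U$ be as in Lemma~\ref{lem1} with $u_i=r_i$, and set $Y=1/U$. Then $0<Y\leq1/\rho$, and the choice $g(x)=1/x$ gives $EY\leq\sum_i w_i=1$. First let $a=a_p(\rho)$. Since
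$$M(w^+,\theta)=\frac{\sum_i w_ir_iA_i-aM}{1-a},$$
Lemma~\ref{lem3} shows that this matrix is almost surely nonsingular, and that
$$\phi(w^+)-\phi(w)=m\,E\log\frac{U-a}{1-a}=m\,E\,h(Y)\geq0.$$
For smaller $a$, including negative values, the increment is $F(\lambda)=m\,E\log\{1+\lambda(U-1)\}$, where $0<\lambda<\lambda^*\equiv1/(1-a_p(\rho))$. The function $F$ is concave, with $F(0)=0$ and $F(\lambda^*)\geq0$. Since $EU=\sum_i w_ir_i^2$, we also have $F'(0)=m\sum_i w_i(r_i-1)^2>0$. Therefore $F>0$ on $(0,\lambda^*)$.

In (ii) we necessarily have $\rho>p$. Apply Lemma~\ref{lem4} with $x=\rho$, taking $q=p$ if $p>0$, and a small $q\in(0,\rho)$ if $p=0$. Then $s>1$, so $\rho(w)=\rho$. If $a=\rho$, then $\phi(w^+)=-\infty$. Otherwise
$$\phi(w^+)-\phi(w)=m\{q\,h(1/\rho)+(1-q)\,h(1/s)\}=mq\,T_q(1/\rho).$$
For $p>0$ this is negative by (\ref{root}). For $p=0$ it is negative when $q$ is small enough, because $T_q(1/\rho)\to T_0(1/\rho)<0$ as $q\to0$.
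\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Under (\ref{cond}), the right side of (\ref{minor}) is at least $Z-1-\log Z\geq0$. For the converse, fix $x>0$, apply the rule to the design of Lemma~\ref{lem4}, and put $\xi=f(x)/f(s)$. Then
$$\frac{\phi(w^+)-\phi(w)}{mq}=\log\xi-\frac1q\log\left\{1+\frac qx(\xi-1)\right\}.$$
Since $\pi$ has infinite support, we may let $q\to0$. Then $s\to1$ and $\xi\to f(x)$, so the right side tends to $\log f(x)-\{f(x)-1\}/x$. Monotonicity forces this limit to be nonnegative.
\end{proof}

\section{Convergence of the Algorithms}
It remains to prove Theorems~\ref{thm2}, \ref{thm4} and~\ref{thm5}. Lemma~\ref{lem5} compares a design with an optimal one. Inequalities like the first in (\ref{compare}) are standard in the analysis of the unshifted algorithm (cf.\ Csisz\'ar and Tusn\'ady 1984; Zhao 2022). The second is the one needed for shifts.

\begin{lemma}\label{lem5}
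Let $w^*$ be a maximizer, $w\in\Omega$, and $\delta=\{\phi(w^*)-\phi(w)\}/m$. Then
\begin{equation}\label{compare}
\sum_{i=1}^n w_i^*\log r_i(w)\geq\delta,\qquad\sum_{i=1}^n\frac{w_i^*}{r_i(w)}\leq1.
\end{equation}
If $p>0$, then also $1-1/R(w)\leq\sqrt{2\delta/p}$.
\end{lemma}

\begin{proof}
Write $M_*=M(w^*,\theta)$, $N=M_*^{1/2}M^{-1}M_*^{1/2}$ and $\tilde A_i=M_*^{-1/2}A_iM_*^{-1/2}$. A random eigenvalue $X$ of $N$ satisfies $0<X\leq1/\min_i w_i$ and
$$E\log X=\delta,\qquad EX^{-1}=\sum_i w_ir_i(w^*)\leq1.$$
Define measures on $(0,\infty)$ by $\nu_i(D)=m^{-1}\int{\rm tr}\{\tilde A_i1_D(N)\}\,{\rm d}\pi$, where $1_D(N)$ is the spectral projection of $N$. Then $\nu_i$ has total mass $r_i(w^*)\leq1$ and first moment $r_i(w)$. Since $\sum_i w_i^*\tilde A_i=I_m$, the law of $X$ is $\sum_i w_i^*\nu_i$. If $w_i^*>0$, then $\nu_i$ is a probability measure, and Jensen's inequality gives
$$\log r_i(w)\geq\int\log x\,{\rm d}\nu_i(x),\qquad\frac1{r_i(w)}\leq\int x^{-1}\,{\rm d}\nu_i(x).$$
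Averaging with weights $w_i^*$ proves (\ref{compare}).

If $p>0$, every $\nu_i$ is concentrated on the values of $X$. The largest of these is therefore at least $R(w)$, and it has probability at least $p$. The function $k(x)=\log x+1/x-1$ is nonnegative. On $[1,\infty)$ it is increasing and at least $(1-1/x)^2/2$. Hence $\delta\geq E\,k(X)\geq p\{1-1/R(w)\}^2/2$.
\end{proof}

\begin{lemma}\label{lem6}
Let $w^{(t)}\in\Omega$ be a sequence for which $\delta_t$ is nonincreasing and summable. Assume that, for every maximizer $w^*$, we have $K_{t+1}\leq K_t+\zeta_t$ for all large $t$, where $\zeta_t\geq0$ is summable. Then $w^{(t)}$ converges to a maximizer, $\delta_t=o(1/t)$, and $R_t\to1$.
\end{lemma}

\begin{proof}
A nonincreasing summable sequence is $o(1/t)$. By upper semicontinuity, any limit point of $w^{(t)}$ is a maximizer; take one as $w^*$. Then $K_t\to0$ along a subsequence, and by the assumption $K_t\to0$ along the whole sequence. Thus $w^{(t)}\to w^*$. For any $\epsilon\in(0,1)$ we eventually have $w^{(t)}\geq(1-\epsilon)w^*$ coordinatewise. Since inversion reverses the nonnegative definite ordering, $r_i(w^{(t)})\leq r_i(w^*)/(1-\epsilon)\leq1/(1-\epsilon)$ for all $i$.
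\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
If $\rho_t=1$, the sequence is constant and optimal from then on, so only steps with $\rho_t<1$ need attention. We suppress the index $t$ where convenient. Put
$$u_i=1+\lambda(r_i-1),\qquad\Delta_t=\delta_t-\delta_{t+1},\qquad V_t=\sum_i w_i(r_i-1)_+=\sum_i w_i(1-r_i)_+\leq1.$$
Under either assumption $u_i>0$ and $1\leq\lambda\leq2$.

{\it Step 1: a lower bound on the increment.} Assume (a). By (\ref{minor}), with $Z=1$,
$$\Delta_t\geq\sum_i w_i\{r_i\log u_i-\lambda(r_i-1)\},$$
and each expression in braces is nonnegative by (\ref{tangent}). Let $g(x)=(1+x)\log(1+2x)-2x$ for $x\geq0$. Then $g(0)=g'(0)=0$ and $g''(x)=4x/(1+2x)^2$. Hence $g$ is nonnegative and convex, and $g(x)\geq2x^3/27$ on $[0,1]$. Since $\log(1+\lambda x)\geq(\lambda/2)\log(1+2x)$, the expression in braces is at least $g((r_i-1)_+)/2$. Jensen's inequality gives $\Delta_t\geq g(V_t)/2\geq V_t^3/27$.

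Under (b), write $\lambda=(1-\tau)+\tau\lambda^*$, where $\lambda^*=1/(1-a_p(\rho_t))$. Then
\begin{equation}\label{tau}
0\leq\tau=\frac{a}{a_p(\rho_t)}\cdot\frac{1-a_p(\rho_t)}{1-a}\leq c.
\end{equation}
The increment is concave in $\lambda$. Theorem~\ref{thm1} and the case $a=0$ just treated therefore give $\Delta_t\geq(1-c)V_t^3/27$. In both cases $V_t\to0$, and hence $\|w^{(t+1)}-w^{(t)}\|_1=2\lambda V_t\to0$.

{\it Step 2: $K_t$ is eventually nonincreasing.} If (\ref{tangent}) holds at $x=r_i$ for every $i$ in the support of $w^*$, then (\ref{compare}) gives
\begin{equation}\label{fejer}
K_t-K_{t+1}=\sum_i w_i^*\log u_i\geq\lambda\left(1-\sum_i\frac{w_i^*}{r_i}\right)\geq0.
\end{equation}
Under (a) this applies for every $t$. As (b) implies (a) when $p=0$, it remains to consider (b) with $p>0$.

Here we argue along the lines of Yu (2010a). Since $\pi$ has finite support, the vector $r(v)$ is continuous on the compact set $\{v\in\bar\Omega:\ \phi(v)\geq\phi(w^{(0)})\}$. Because $V_t\to0$, any limit point $v$ of $w^{(t)}$ has $r_i(v)=1$ on its support. It thus maximizes $\phi$ among designs concentrated on that support. By strict concavity of $\log\det$, the support determines $M(v,\theta)$ at every atom $\theta$, and hence determines $r(v)$. The bounded sequence $r(w^{(t)})$ therefore has finitely many limit points. Its increments tend to zero, so it converges, say to $r^\infty$.

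If some $r_i^\infty>1$, then $w_i^{(t)}$ would grow geometrically, which is impossible. Thus the limit points of $w^{(t)}$ are maximizers. By strict concavity again, $r(w^*)=r^\infty$ for every maximizer $w^*$, so $r_i(w^{(t)})\to1$ on its support. Since $a/(1-a)\leq c/(2-c)<1$, Lemma~\ref{lem2}(iii) shows that (\ref{fejer}) applies for all large $t$.

{\it Step 3: $\delta_t$ is summable.} Fix $w^*$, with support $S$. As $K_t$ is bounded, there is $\eta>0$ such that $w_i^{(t)}\geq\eta$ for all $t$ and all $i\in S$. Thus $|r_i-1|\leq V_t/\eta\to0$ on $S$. Using $\log(1+x)\geq x-x^2$ for $x\geq-1/2$, we obtain, for large $t$,
$$\lambda\log r_i\leq\lambda(r_i-1)\leq\log u_i+4V_t^2/\eta^2,\qquad i\in S.$$
By (\ref{compare}) and Step~1, there is a constant $C$ such that $\delta_t\leq K_t-K_{t+1}+C\Delta_t^{2/3}$ for large $t$. Let $D_T=\sum_{t=0}^T\delta_t$. Summation by parts gives $\sum_{t=0}^T(t+1)\Delta_t\leq D_T$, and so, by H\"older's inequality,
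$$\sum_{t=0}^T\Delta_t^{2/3}\leq D_T^{2/3}\left\{\sum_{t=0}^\infty(t+1)^{-2}\right\}^{1/3}.$$
Hence $D_T\leq C_1+C_2D_T^{2/3}$, with constants independent of $T$. Thus $D_T$ is bounded, and Lemma~\ref{lem6} applies.

{\it Step 4: the explicit bound.} If $a\leq c\,a_0(\rho_t)$, define $\lambda^*$ and $\tau$ as in (\ref{tau}), with $a_0$ in place of $a_p$. Concavity of the logarithm and (\ref{tangent}) give
$$\log u_i\geq(1-\tau)\log r_i+\tau\lambda^*(1-1/r_i).$$
By (\ref{compare}), $K_t-K_{t+1}\geq(1-c)\delta_t$. Sum these inequalities and use the monotonicity of $\delta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
A step of Algorithm~II is (\ref{gen}) with $u_i=r_i^\lambda$, where $\lambda=\lambda_t=1+c/R_t^2$. Let $\beta=c/R_t<1$. For $0<x\leq R_t$ we have $(\lambda-1)x^{\lambda-1}\leq(\lambda-1)R_t=\beta$. It follows that
\begin{equation}\label{power}
0\leq x^\lambda-1-\lambda(x-1)\leq\beta\lambda(x\log x-x+1),\qquad0<x\leq R_t,
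\end{equation}
because all three members vanish at $x=1$ along with their first derivatives, and their second derivatives are ordered in the same way. Replacing $\beta$ by $1$ in (\ref{power}) shows that (\ref{cond}) holds.

Let $H=\sum_i w_ir_i\log r_i$, which is positive unless all $r_i=1$, and let $Z_t=\sum_i w_ir_i^\lambda$. Averaging (\ref{power}) over $x=r_i$ with weights $w_i$ gives $0\leq\log Z_t\leq Z_t-1\leq\beta\lambda H$. By (\ref{minor}),
$$\delta_t-\delta_{t+1}\geq\lambda H-\log Z_t\geq(1-\beta)\lambda H,$$
which proves strict monotonicity. By (\ref{compare}) we have $\delta_t\leq\log R_t$, and so $\beta\leq c\exp(-\delta_t)$. Therefore
$$\log Z_t\leq\frac{\beta}{1-\beta}(\delta_t-\delta_{t+1})\leq\int_{\delta_{t+1}}^{\delta_t}\frac{ce^{-x}}{1-ce^{-x}}\,{\rm d}x,$$
the integrand being nonincreasing. Summing, we get $\sum_t\log Z_t\leq-\log(1-c)$. On the other hand, (\ref{compare}) gives
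$$K_t-K_{t+1}=\lambda_t\sum_i w_i^*\log r_i-\log Z_t\geq\lambda_t\delta_t-\log Z_t.$$
Hence $\sum_{t\geq0}\lambda_t\delta_t\leq L$, which implies (\ref{rate}). The convergence statements follow from Lemma~\ref{lem6} with $\zeta_t=\log Z_t$.

Finally, if $p>0$, Lemma~\ref{lem5} gives $1+c-\lambda_s\leq2(1-1/R_s)\leq\sqrt{8\delta_s/p}$. Since $\sum_s\delta_s\leq L$, the Cauchy--Schwarz inequality bounds the sum of these terms over $0\leq s<t$ by $\sqrt{8tL/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
The upper bound in (i) follows from Theorem~\ref{thm4}, since $L\leq\log n+\log\log n$. The lower bound in (i) is a case of (ii).

For (ii), fix $\eta\in(0,1)$ and let $\epsilon=\eta(\log n)/(2t)\to0$. Take $A_1=I_m$ and $A_i=(1-\epsilon)I_m$ for $i\geq2$. Then $M=bI_m$ with $b=1-\epsilon(1-w_1)$, and
\begin{equation}\label{gap}
\delta_t=-\log b\geq\epsilon\left(1-w_1^{(t)}\right).
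\end{equation}
We have $1\leq r_1\leq1/(1-\epsilon)$, and $1-\epsilon\leq r_i\leq1$ for $i\geq2$. Conditions (\ref{cond}) and (\ref{logmean}) give $u_1\leq r_1^2\leq(1-\epsilon)^{-2}$ and $u_i\geq2r_i-1\geq1-2\epsilon$. Each step thus multiplies $w_1/(1-w_1)$ by at most $\exp\{2\epsilon+O(\epsilon^2)\}$. Hence $w_1^{(t)}\leq n^{\eta+o(1)}/(n-1)\to0$, and $\delta_t\geq(1-o(1))\epsilon$. Since $\eta<1$ is arbitrary, (ii) follows.

For (iii), let $\epsilon=\eta(\log n)/t$, and change the last matrix to $A_n=\epsilon I_m$. Again $M=bI_m$, now with $b\leq1-\epsilon(1-w_1)$, so (\ref{gap}) still holds. Positivity of the weights requires $a<r_n=\epsilon/b$. For $1<i<n$, the multipliers in (\ref{alg1}) therefore satisfy
$$\frac{u_1}{u_i}=\frac{1-ab}{1-\epsilon-ab}\leq\frac{1-\epsilon}{1-2\epsilon}=\exp\{\epsilon+O(\epsilon^2)\}.$$
Comparing $w_1$ with $w_2+\cdots+w_{n-1}$ gives $w_1^{(t)}\leq n^{\eta+o(1)}/(n-2)\to0$, and we conclude as before.
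\end{proof}

{\bf Remark 1.} The restriction $c<1$ in Theorem~\ref{thm2}(b) cannot be dropped in general. For a point mass prior with $m=n=2$ and $\phi(w)=\log w_1+\log w_2$, the shift $a=a_{1/2}(\rho)=1/2$ interchanges the two weights forever; this example appears in Yu (2010b). We have not treated convergence at the endpoint $a=a_p(\rho)$ when $0<p<1/2$.

{\bf Remark 2.} Theorem~\ref{thm5} does not cover algorithms that also delete design points (Harman and Pronzato 2007). For priors with infinite support, (\ref{rate}) holds and $\lambda_t\to1+c$ for each problem, but we do not claim that this limit is uniform over problems.

\begin{thebibliography}{99}
\bibitem{CL} Chu, C.-N. and Li, Y.-H. (2026). Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335.

\bibitem{CB} Cirtoaje, V. and Baiesu, A. (2011). An extension of Jensen's discrete inequality to half convex functions. {\it J. Inequal. Appl.} 2011:101.

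\bibitem{CCLY} Cohen, M. B., Cousins, B., Lee, Y. T. and Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. {\it Proc. 32nd Conference on Learning Theory}.

\bibitem{CT} Csisz\'ar, I. and Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. {\it Statist. Decisions}, Suppl. 1, 205--237.

\bibitem{DPZ} Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2008). Improving updating rules in multiplicative algorithms for computing D-optimal designs. {\it Comput. Statist. Data Anal.} 53, 312--320.

\bibitem{HP} Harman, R. and Pronzato, L. (2007). Improvements on removing nonoptimal support points in D-optimum design algorithms. {\it Statist. Probab. Lett.} 77, 90--94.

\bibitem{I} Iusem, A. N. (1991). Convergence analysis for a multiplicatively relaxed EM algorithm. {\it Math. Methods Appl. Sci.} 14, 573--593.

\bibitem{SR} Salakhutdinov, R. and Roweis, S. (2003). Adaptive overrelaxed bound optimization methods. {\it Proc. 20th International Conference on Machine Learning}.

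\bibitem{STT} Silvey, S. D., Titterington, D. M. and Torsney, B. (1978). An algorithm for optimal designs on a finite design space. {\it Comm. Statist. Theory Methods} 7, 1379--1389.

\bibitem{TCDP} Thibault, A., Chizat, L., Dossal, C. and Papadakis, N. (2021). Overrelaxed Sinkhorn--Knopp algorithm for regularized optimal transport. {\it Algorithms} 14, 143.

\bibitem{T} Titterington, D. M. (1978). Estimation of correlation coefficients by ellipsoidal trimming. {\it Appl. Statist.} 27, 227--234.

\bibitem{W} Whittle, P. (1973). Some general points in the theory of optimal experimental design. {\it J. Roy. Statist. Soc. B} 35, 123--130.

\bibitem{Ya} Yu, Y. (2010a). Monotonic convergence of a general algorithm for computing optimal designs. {\it Ann. Statist.} 38, 1593--1606.

\bibitem{Yb} Yu, Y. (2010b). Strict monotonicity and convergence rate of Titterington's algorithm for computing D-optimal designs. arXiv:1001.3859.

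\bibitem{Yc} Yu, Y. (2010c). On a multiplicative algorithm for computing Bayesian D-optimal designs. arXiv:1005.2355.

\bibitem{Yd} Yu, Y. (2012). Monotonically overrelaxed EM algorithms. {\it J. Comput. Graph. Statist.} 21, 518--537.

\bibitem{Za} Zhao, R. (2022). The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198.

\bibitem{Zb} Zhao, R. (2025). An optimization perspective on the monotonicity of the multiplicative algorithm for optimal experimental design. arXiv:2508.07074.
\end{thebibliography}

\end{document}
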